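# Impulse and Singular Controls Differential Game with Non-Resonant Costs and Gains Vanishing at Infinity: Value, ε-Nash-Equilibrium and Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon zero-sum differential games, deterministic or stochastic, in which both players can shift the state in $\mathbb R^n$ and the maximizer also has a continuous control. The data are bounded and Lipschitz, the gains vanish at infinity, and the cost of a shift is a coercive subadditive function of the shift alone. We show that a free sequence of jumps can obstruct the existence of the value only if all its jumps have the same marginal cost. For fixed plus proportional costs, the game has a value, characterized by the Isaacs equation, unless the fixed costs are equal and the proportional costs are tangent. The fixed costs may vanish, so games between two singular controllers are covered in every dimension. Every excluded pair of costs is a limit of pairs for which the value can fail, and for bid-ask costs the criterion is necessary and sufficient. For first-order equations with smooth state-dependent jumps and costs, we prove that comparison between Lipschitz solutions ordered at the horizon and at infinity can fail only if a compact family of jumps obeys a Pontryagin principle.

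***MS Classifications (2020)*** 49L25, 49N25, 49N70, 91A15, 91G10.

***Acronyms*** BUC: bounded uniformly continuous. DG: differential game. HJBI: Hamilton-Jacobi-Bellman-Isaacs. NE: Nash-equilibrium. VS: viscosity solution.

## 1 Introduction

When two opponents can both move the state instantaneously, each may undo what the other has just done. In a zero-sum *differential game (DG)* the price paid by one is received by the other, so a sequence of jumps may return to its starting point at no net cost. Such a *free loop* defeats the usual uniqueness proof for the *Hamilton-Jacobi-Bellman-Isaacs (HJBI)* equation. Yet free loops occur for very ordinary costs: if one player pays $1+2|z|$ for a jump $z$ and the other pays $2+|z|$, a jump of length one can be made and undone forever. This paper shows that only a special kind of free loop matters.

### 1.1 Impulse and Singular Controls Differential Game

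As in El Asri and Lalioui [12], the maximizing player-$\xi$ uses a continuous control $\theta$ and interventions, while the minimizing player-$\eta$ uses interventions only. The state is

$$y(s)=x+\int_t^s b(r,y(r);\theta(r))\,dr+\int_t^s\sigma(r,y(r);\theta(r))\,dW_r+\xi(s)-\eta(s).\tag{E}$$

Player-$\xi$ pays $c(z)$ to move the state by $+z$, and player-$\eta$ pays $\chi(z)$ to move it by $-z$. The running gain is $f$, the terminal gain is $G$, and the discount factor is $\lambda\ge0$.

- **[H$_{b,f}$] (Dynamic and Running Gain)** The set $\Theta$ is compact metric. The functions $b,\sigma,f$ are bounded and continuous on $[0,T]\times\mathbb R^n\times\Theta$, and Lipschitz in $(t,x)$ uniformly in $\theta$. The case $\sigma=0$ is allowed.
- **[H$_{c,\chi}$] (Costs)** Each of $c,\chi:\mathbb R^n\to[0,+\infty]$ is lower semicontinuous, subadditive, zero at $0$, finite at some other point, and tends to $+\infty$ at infinity. Each is either of *impulse type* (its infimum over $z\ne0$ is positive) or of *singular type* (it is positively homogeneous).
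- **[H$_G$] (Terminal Gain)** $G$ is bounded and Lipschitz, and $G(x+z)-G(x)\le\min\{c(z),\chi(z)\}$.
- **[H$_\infty$] (Gains at Infinity)** $G(x)$ and $\max_\theta f(t,x;\theta)$ tend to $0$ as $|x|\to\infty$, uniformly in $t$.

These are the *standing assumptions*. Infinite costs allow the jumps to be restricted to cones. Note that $c,\chi\ge\kappa\min\{|z|,1\}$ for some $\kappa>0$.

We call the costs *affine* if
$$c(z)=c_0+k(z),\qquad \chi(z)=\chi_0+\ell(z)\qquad(z\neq0),$$
with $c_0,\chi_0\ge0$ and $k,\ell$ of singular type. Then $k$ and $\ell$ are the support functions of
$$K=\{p:\ p\cdot z\le k(z)\ \ \forall z\},\qquad L=\{p:\ p\cdot z\le\ell(z)\ \ \forall z\},$$
which are closed convex neighborhoods of $0$.

**Definition 1.1 (Resonance).** The costs $k$ and $\ell$ are *tangent* if $k(z)=\ell(z)=p\cdot z$ for some $z\ne0$ and $p\in K\cap L$. That is, $K$ and $L$ have a common boundary point with a common outer normal. Affine costs are *resonant* if $c_0=\chi_0$ and $k,\ell$ are tangent.

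### 1.2 HJBI Equation and Approximate Equation

The equation of the game is
$$\max\bigl\{\min[\mathcal Lv,\ \mathcal Cv],\ \mathcal Xv\bigr\}=0\ \text{ on }(0,T)\times\mathbb R^n,\qquad v(T,\cdot)=G.\tag{HJBI}$$
Here $\mathcal Lv=-\partial_tv+\lambda v+H(t,x,Dv,D^2v)$, with
$$H(t,x,p,X)=\min_\theta\bigl\{-b\cdot p-\tfrac12\operatorname{tr}(\sigma\sigma^\top X)-f\bigr\}.$$
For a cost of impulse type the corresponding term is
$$\mathcal Cv=v-\sup_{z\ne0}\{v(t,x+z)-c(z)\},\qquad \mathcal Xv=v-\inf_{z\ne0}\{v(t,x-z)+\chi(z)\}.$$
For a cost of singular type, $c=k$ or $\chi=\ell$, it is
$$\mathcal Cv=1-|Dv|_K,\qquad\mathcal Xv=|Dv|_L-1,$$
where $|\cdot|_K$ and $|\cdot|_L$ are the gauges of $K$ and $L$.

Put
$$\mathsf Mw(x)=\max_{z\in\mathbb R^n}\{w(x+z)-c(z)\},\qquad\mathsf Nw(x)=\min_{z\in\mathbb R^n}\{w(x-z)+\chi(z)\}.$$
Let $0=t_0<\dots<t_I=T$ be a partition with steps $h_i=t_{i+1}-t_i$ and mesh $h$. We approximate (HJBI) by either of the explicit recursions
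$$v_i=\mathsf M\mathsf NS_iv_{i+1},\qquad\quad v_i=\mathsf N\mathsf MS_iv_{i+1},\tag{HJBI$_h$}$$
where $S_i$ is the one-step operator of Section 2.3.

### 1.3 Differential Games with Impulses and Free Loops

Games in which only one player uses impulses were treated by Yong [19] and Azimzadeh [1]. For impulses on both sides, Cosso [7] proved the existence of the value under an inequality linking the costs. When all jumps are allowed, that inequality forces $\chi<c$. Perninge [17, 18] allows state-dependent costs and obtains the value for commuting impulses. He assumes that nearly closed sequences of jumps have net cost bounded away from zero [18, Assumption 2.3]. This fails as soon as $c(z)=\chi(z)<\infty$ for one $z\ne0$. Conditions of this kind come from switching games, see Ishii and Koike [14] and Djehiche et al. [10]. The papers [7, 18] allow time-dependent costs and do not need H$_\infty$, so our theorems do not contain theirs.

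In [12], and in El Asri and Mazid [13], uniqueness is stated for positive subadditive costs with no condition linking them. Section 6 shows that some condition is needed, and we use no result from those papers.

Singular control has been studied in nonzero-sum games (De Angelis and Ferrari [9]) and against a stopper (Bovo et al. [3]). We know of no earlier general theorem on the value of a multidimensional zero-sum game between two singular controllers.

### 1.4 Contributions and Outline

The main results are the following. The first three are under the standing assumptions.

1. **Value.** For non-resonant affine costs, the DG has a value, which is the unique BUC *viscosity solution (VS)* of (HJBI) vanishing at infinity. The same holds for general costs of impulse type that have no *critical free chain* (Definition 2.3). In both cases (HJBI$_h$) converges and there are $\varepsilon$-NE in strategies that act on a time grid (Theorems 3.1, 4.1 and 5.1).
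2. **Singular limit.** If $k$ and $\ell$ are not tangent, the values converge to that of the singular game as $c_0,\chi_0\to0$, whatever the ratio $c_0/\chi_0$ (Corollary 5.1).
3. **Sharpness.** Among finite affine costs, the non-resonant pairs form exactly the interior of the set of pairs that give a value for all data. For bid-ask costs, non-resonance is necessary and sufficient (Theorem 6.1 and Corollary 6.1).
4. **General impulses.** For $\sigma=0$ and $C^1$ state-dependent jumps and costs on compact convex action sets, comparison holds for Lipschitz solutions ordered at $T$ and at infinity, unless the Pontryagin extremals of the jumps form a *trap* (Theorem 3.2). This is a uniqueness result only.

The usual comparison proof follows the maximum points of $u-v$ along jumps [14]. We follow them after doubling the variables. This attaches a covector $p$ to the maximum points, and $p$ turns out to be the marginal cost of every jump in the sequence. For singular controls there is no jump to follow, and we tilt the test function in a direction that separates the two normal cones at $p$.

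Section 2 formulates the game and Section 3 proves the comparison theorems. Sections 4 and 5 treat the approximation and the value. Section 6 gives the counterexamples and a portfolio model.

## 2 Game Problem Formulation and Preliminary Results

### 2.1 Zero-Sum Differential Game Control Problem

We work on Wiener space with its augmented filtration. A continuous control is a progressively measurable $\Theta$-valued process. An intervention control $\xi$ is an adapted càdlàg process of finite variation on $[t,T]$, with $\xi(t^-)=0$ and no jump at $T$. If $c$ is of impulse type, $\xi$ must be a step process. Its cumulated cost is
$$C^\xi(s)=\sum_{r\le s}c(\Delta\xi(r))\qquad\text{or}\qquad C^\xi(s)=\int_{[t,s]}c\Bigl(\frac{d\xi}{d|\xi|}\Bigr)d|\xi|,$$
for impulse and singular type respectively. We require $\mathbb E\,C^\xi(T)<\infty$. Controls $\eta$ and their costs $C^\eta$ are defined likewise. For $\psi=(\theta,\xi)$, the gain is
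$$J(t,x;\psi,\eta)=\mathbb E\Bigl[\int_{[t,T]}e^{-\lambda(s-t)}\bigl(f(s,y;\theta)\,ds-dC^\xi+dC^\eta\bigr)+e^{-\lambda(T-t)}G(y(T))\Bigr].$$

Simultaneous jumps add up in (E). When $\chi$ is of impulse type we also allow the *priority rule* of [7, 12]: a jump of $\xi$ that coincides with a jump of $\eta$ is deleted, together with its cost. All our results hold under both rules.

**Definition 2.1 (Strategies and Value Functions, after [11]).** A strategy $\alpha:\eta\mapsto\psi$ or $\beta:\psi\mapsto\eta$ is *non-anticipative* if, for every $s$, controls that agree a.s. on $[t,s]$ have images that agree a.s. on $[t,s]$. Over such strategies, set
$$V^-=\inf_\beta\sup_\psi J(t,x;\psi,\beta(\psi)),\qquad V^+=\sup_\alpha\inf_\eta J(t,x;\alpha(\eta),\eta).$$
The DG *has a value* if $V^-=V^+$ everywhere.

### 2.2 Critical Jumps and Non-Resonance

**Definition 2.2 (Critical Jump).** A vector $z\ne0$ with $c(z)<\infty$ is *$p$-critical for $c$* if, for some $C$ and all $z'$ near $z$,
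$$c(z')\ge c(z)+p\cdot(z'-z)-C|z'-z|^2 .$$

Where $c$ is smooth, this means $Dc(z)=p$. For $c=c_0+k$ it means, by convexity, that $p\in K$ and $p\cdot z=k(z)$.

**Definition 2.3 (Critical Free Chain).** Let $c,\chi$ be of impulse type. A *critical free chain* consists of a covector $p$ and a bounded sequence $(x_m)_{m\ge0}$ with $\inf_m|x_{m+1}-x_m|>0$, such that:

i. each step belongs either to player-$\xi$, with $x_{m+1}=x_m+z_m$, $z_m$ $p$-critical for $c$ and $a_m:=c(z_m)$, or to player-$\eta$, with $x_{m+1}=x_m-z_m$, $z_m$ $p$-critical for $\chi$ and $a_m:=-\chi(z_m)$;

ii. the partial sums of $(a_m)$ are bounded;

iii. if two consecutive steps belong to one player, his cost for $z_m+z_{m+1}$ is the sum of his costs for $z_m$ and $z_{m+1}$.

Our only assumption linking the costs is the following.

- **[H$_{NR}$] (Non-Resonance)** The costs are affine and not resonant, or they are both of impulse type and have no critical free chain.

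**Lemma 2.1.** *If $k,\ell$ are not tangent, then for every $p$ there are $q\in\mathbb R^n$ and $\nu>0$ such that $q\cdot z\ge\nu|z|$ when $z$ is $p$-critical for $k$, and $q\cdot z\le-\nu|z|$ when $z$ is $p$-critical for $\ell$.*

*Proof.* The $p$-critical vectors of $k$, together with $0$, form a closed convex cone on which $p\cdot z=k(z)\ge\kappa'|z|$ for some $\kappa'>0$. The same holds for $\ell$. The sections of the two cones by $\{p\cdot z=1\}$ are therefore compact and convex, and they are disjoint by hypothesis. If one is empty, take $q=\pm p$. Otherwise, choose $q_0$ and $a$ with $q_0\cdot z>a$ on the first and $q_0\cdot z<a$ on the second, and take $q=q_0-ap$. ∎

**Proposition 2.1.** *Non-resonant affine costs with $c_0,\chi_0>0$ have no critical free chain.*

*Proof.* Merging two jumps saves a fixed cost, so by iii the players alternate along any such chain. By criticality,
$$a_0+\dots+a_{2m-1}=m(c_0-\chi_0)+p\cdot(x_{2m}-x_0).$$
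Hence $c_0=\chi_0$, and so $k,\ell$ are not tangent. Lemma 2.1 now gives $q\cdot(x_{m+1}-x_m)\ge\nu|z_m|$ for all $m$. This contradicts the boundedness of the chain. ∎

**Remark 2.1.** Suppose that the costs are of impulse type and that, away from $0$, they are strictly subadditive and $C^1$ with injective gradients. An example is $c_0+a|z|^r$ with $c_0,a>0$ and $0<r<1$. A critical free chain then alternates between a single jump and its inverse. So H$_{NR}$ holds unless $c(z)=\chi(z)$ and $Dc(z)=D\chi(z)$ at some $z\neq 0$.

### 2.3 Intervention Operators and One-Step Operator

A function $w$ is *dominated by $c$* if $w(x+z)-w(x)\le c(z)$ for all $x,z$.

**Lemma 2.2.** *On bounded Lipschitz functions, $\mathsf M$ and $\mathsf N$ are monotone and non-expansive, and $\mathsf Nw\le w\le\mathsf Mw$. They increase neither the sup norm nor the Lipschitz constant, and they preserve domination by either cost. Moreover, $\mathsf Mw$ is dominated by $c$, and $\mathsf Mw=w$ if $w$ is dominated by $c$. The same holds for $\mathsf N$ and $\chi$.*

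*Proof.* Bounds on increments are preserved by translations, suprema and infima. Subadditivity gives $\mathsf Mw(x+z)\le\mathsf Mw(x)+c(z)$ and $\mathsf Nw(x+z)\le\mathsf Nw(x)+\chi(z)$. The rest follows from the definitions. ∎

Let $Y$ solve (E) from $(t_i,x)$ with $\xi=\eta=0$, and put
$$R_i(x,\theta;w)=\int_{t_i}^{t_{i+1}}e^{-\lambda(s-t_i)}f(s,Y;\theta)\,ds+e^{-\lambda h_i}w(Y(t_{i+1})),\qquad S_iw(x)=\sup_\theta\mathbb E\,R_i(x,\theta;w).$$
The supremum is over controls adapted to the increments of $W$ after $t_i$. The next lemma collects classical facts. Items i–iii follow from Itô's formula and standard moment estimates, and iv is the pseudo-Markov property [6].

**Lemma 2.3.** *Let $w$ be bounded and Lipschitz.*

i. *$S_i$ is monotone, and $S_i(w+a)=S_iw+e^{-\lambda h_i}a$ for constants $a$.*

ii. *For each $\theta$, the function $\mathbb E\,R_i(\cdot,\theta;w)$ is bounded by $\|w\|_\infty+Ch_i$ and has Lipschitz constant at most $e^{Ch_i}\operatorname{Lip}w+Ch_i$. It differs from $w$ by at most $C(1+\|w\|_\infty+\operatorname{Lip}w)\sqrt{h_i}$, and by at most $C(1+\|w\|_{C^2})h_i$ if $w\in C_b^2$.*

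iii. *For $\phi\in C_b^\infty$, we have $S_i\phi(t_{i+1},\cdot)=\phi(t_i,\cdot)-h_i\mathcal L\phi(t_i,\cdot)+o(h_i)$ uniformly.*

iv. *If $x_i$ is $\mathcal F_{t_i}$-measurable and $\theta$ is any continuous control, then $\mathbb E[R_i(x_i,\theta;w)\mid\mathcal F_{t_i}]\le S_iw(x_i)$.*

## 3 Viscosity Characterization: Comparison Theorems

**Definition 3.1 (Viscosity Solution).** A BUC function $v$ on $[0,T]\times\mathbb R^n$ is a *sub-solution* (resp. *super-solution*) if the left side of (HJBI) is $\le0$ (resp. $\ge0$) at every local maximum (resp. minimum) point of $v-\phi$ in $(0,T)\times\mathbb R^n$. Here $\phi$ is smooth, and its derivatives replace those of $v$. A VS is a sub- and super-solution equal to $G$ at time $T$.

The non-local terms are continuous, so the inequalities extend to the closed jets of [8]. We compare a sub-solution $u$ and a super-solution $v$ such that
$$u(T,\cdot)\le v(T,\cdot),\qquad\limsup_{|x|\to\infty}\ \sup_t\,(u-v)(t,x)\le0.\tag{3.1}$$

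### 3.1 The Set of Doubled Maximum Points

Assume H$_{b,f}$ and H$_{c,\chi}$, and suppose that $u>v$ somewhere. Choose $\gamma>0$ such that $\tilde u=u-\gamma/t$ still exceeds $v$ somewhere, and let
$$\Psi(t,x,s,y)=\tilde u(t,x)-v(s,y)-\frac{\varrho^2}{2\varepsilon},\qquad\varrho^2=|x-y|^2+|t-s|^2.$$
By (3.1) and uniform continuity, for small $\varepsilon$ the function $\Psi$ has a positive maximum, attained on a compact subset of $((0,T)\times\mathbb R^n)^2$. At maximum points $\varrho^2/2\varepsilon\le v(t,x)-v(s,y)$, so $\varrho^2/\varepsilon\to0$ as $\varepsilon\to0$.

We now **fix** $\varepsilon$ and a maximum point $(\bar t,\bar x,\bar s,\bar y)$ at which
$$C_0(\varrho^2/\varepsilon+\varrho)<\gamma/T^2.\tag{3.2}$$
The constant $C_0$ appears in Step 4 below and depends only on the Lipschitz constants of $b,\sigma,f$. Put
$$d=\bar x-\bar y,\qquad p=d/\varepsilon,\qquad\bar u=u(\bar t,\cdot),\qquad\bar v=v(\bar s,\cdot-d).$$
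Let $m=\max(\bar u-\bar v)$, and let $\Sigma$ be the set where this maximum is attained. Then $x\in\Sigma$ exactly when $(\bar t,x,\bar s,x-d)$ maximizes $\Psi$, so $\Sigma$ is compact. Maximality also gives
$$\bar u(x)-\bar v(x')\le m+p\cdot(x-x')+\frac{|x-x'|^2}{2\varepsilon}\qquad\text{for all }x,x'.\tag{3.3}$$

**Lemma 3.1.** *Let $x_0\in\Sigma$, $q\in\mathbb R^n$ and $A\ge0$ satisfy:*

(a) *$q\cdot(x-x_0)\le A|x-x_0|^2$ for all $x\in\Sigma$;*

(b) *if $c$ is of singular type, then $q\cdot z>0$ for every $z$ that is $p$-critical for $c$;*

(c) *if $\chi$ is of singular type, then $q\cdot z<0$ for every $z$ that is $p$-critical for $\chi$.*

*Then one of the following holds.*

($\xi$) *The cost $c$ is of impulse type and $\bar v(x_0+z')-\bar v(x_0)\le c(z')$ for all $z'$. Equality holds at some $z$ that is $p$-critical for $c$, with $x_0+z\in\Sigma$.*

($\eta$) *The cost $\chi$ is of impulse type and $\bar u(x_0)-\bar u(x_0-z')\le\chi(z')$ for all $z'$. Equality holds at some $z$ that is $p$-critical for $\chi$, with $x_0-z\in\Sigma$.*

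*Proof.* Assume that neither holds.

**Step 1. Tilting.** Let $\zeta(x)=q\cdot(x-x_0)-(A+1)|x-x_0|^2$. For $\delta>0$, let $(t_\delta,x_\delta,s_\delta,y_\delta)$ maximize
$$\Psi+\delta\zeta(x)-\rho,\qquad\text{where }\rho=|x-y-d|^4+|t-\bar t|^4+|s-\bar s|^4.$$
At this point $0\le(\max\Psi-\Psi)+\rho\le\delta\zeta(x_\delta)\le C\delta$. So every limit point as $\delta\to0$ has the form $(\bar t,x,\bar s,x-d)$, with $x\in\Sigma$ and $\zeta(x)\ge0$. By (a), $x=x_0$.

The resulting test functions for $u$ and $v$ have spatial gradients $p_1$ and $p_2$, respectively, and
$$p_2=p_1+\delta q_\delta,\qquad q_\delta:=D\zeta(x_\delta)\to q,\qquad p_1,p_2\to p.\tag{3.4}$$
Below, terms involving $u$ are evaluated at $(t_\delta,x_\delta,p_1)$, and terms involving $v$ at $(s_\delta,y_\delta,p_2)$.

**Step 2. For small $\delta$, $\mathcal Xv<0$.**

Let $\chi$ be of singular type. The sub-solution property gives $p_1\in L$. If $p_2\notin\operatorname{int}L$ along a sequence $\delta\to0$, there are unit vectors $z_\delta$ with
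$$p_2\cdot z_\delta\ge\chi(z_\delta)\ge p_1\cdot z_\delta.$$
Then $q_\delta\cdot z_\delta\ge0$ by (3.4). By lower semicontinuity, a limit point $z$ is $p$-critical for $\chi$, and $q\cdot z\ge0$. This contradicts (c).

Let $\chi$ be of impulse type. The sub-solution property at $(\bar t,x_0)$ gives the inequality in ($\eta$). Suppose that $\mathcal Xv\ge0$ at $(\bar s,x_0-d)$. A minimizing sequence for the obstacle is bounded and stays away from $0$. Hence $\bar v(x_0)\ge\bar v(x_1)+\chi(z)$ for some $z\ne0$, where $x_1=x_0-z$. It follows that $(\bar u-\bar v)(x_1)\ge m$. So $x_1\in\Sigma$ and $\bar u(x_0)-\bar u(x_1)=\chi(z)$. Using (3.3) with $x'=x_1$,
$$\chi(z')\ge\chi(z)+\bar u(x_1)-\bar u(x_1+z-z')\ge\chi(z)+p\cdot(z'-z)-\frac{|z'-z|^2}{2\varepsilon}.$$
Thus ($\eta$) holds, which we excluded. So $\mathcal Xv<0$ at $(\bar s,x_0-d)$, and by continuity at nearby points.

In both cases the super-solution property now gives $\mathcal Cv\ge0$.

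**Step 3. For small $\delta$, $\mathcal Cu>0$.**

Let $c$ be of singular type, so that $p_2\in K$. If $p_1\notin\operatorname{int}K$ along a sequence, there are unit vectors with $p_1\cdot z_\delta\ge c(z_\delta)\ge p_2\cdot z_\delta$. A limit point $z$ is $p$-critical for $c$ and satisfies $q\cdot z\le0$. This contradicts (b).

Let $c$ be of impulse type. Letting $\delta\to0$ in $\mathcal Cv\ge0$ gives the inequality in ($\xi$). If $\mathcal Cu\le0$ at $(\bar t,x_0)$, then $\bar u(x_0)\le\bar u(x_1)-c(z)$ for some $z\ne0$, where $x_1=x_0+z$. As before, $x_1\in\Sigma$ and $\bar v(x_1)-\bar v(x_0)=c(z)$. Using (3.3) with $x=x_1$,
$$c(z')\ge c(z)+\bar v(x_1+z'-z)-\bar v(x_1)\ge c(z)+p\cdot(z'-z)-\frac{|z'-z|^2}{2\varepsilon}.$$
Thus ($\xi$) holds, which we excluded. The claim follows by continuity.

**Step 4. Contradiction.** Apply the theorem on sums [8, Theorem 3.2] to $\tilde u$ and $v$, in the time and space variables together. The Hessian of $\delta\zeta-\rho$ at the maximum point tends to $0$. We obtain closed jets whose spatial Hessians satisfy
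$$\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\le\frac3\varepsilon\begin{pmatrix}I&-I\\-I&I\end{pmatrix}+o(1)\qquad(\delta\to0).$$
By Steps 2 and 3, $\mathcal Lu\le0\le\mathcal Lv$ holds on these jets. Subtracting, and using $u(t_\delta,x_\delta)>v(s_\delta,y_\delta)$, we get
$$\frac\gamma{T^2}\le H(s_\delta,y_\delta,p_2,Y)-H(t_\delta,x_\delta,p_1,X)+o(1)\le C_0\Bigl(\frac{\varrho^2}\varepsilon+\varrho\Bigr)+o(1).$$
This contradicts (3.2). ∎

### 3.2 Uniqueness of Viscosity Solutions for Non-Resonant Costs

**Theorem 3.1 (Comparison Theorem).** *Assume* H$_{b,f}$, H$_{c,\chi}$ *and* H$_{NR}$. *If a sub-solution $u$ and a super-solution $v$ satisfy (3.1), then $u\le v$.*

*Proof.* Suppose not, and use the notation of Section 3.1.

**Case 1. Both costs are of impulse type.** Lemma 3.1 applies at every point of $\Sigma$, with $q=0$. Iterating it gives a sequence $(x_j)$ in $\Sigma$ whose steps are all $p$-critical, for the same $p$. Since $\bar u-\bar v$ is constant on $\Sigma$, we have $a_j=\bar u(x_{j+1})-\bar u(x_j)$. So the partial sums are bounded, and by uniform continuity the steps are bounded away from $0$.

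If steps $j$ and $j+1$ belong to player-$\xi$, then ($\xi$) gives
$$c(z_j)+c(z_{j+1})=\bar v(x_{j+2})-\bar v(x_j)\le c(z_j+z_{j+1}),$$
and equality follows by subadditivity. The same holds for player-$\eta$. We have built a critical free chain, contrary to H$_{NR}$ and Proposition 2.1.

In the remaining cases the costs are affine.

**Case 2. $c_0=\chi_0=0$.** Take $q$ from Lemma 2.1, and let $x_0$ maximize $q\cdot x$ on $\Sigma$. Lemma 3.1 applies, but neither cost is of impulse type. This is a contradiction.

**Case 3. $c_0=0<\chi_0$.** Let $g(x)=\bar u(x)-p\cdot x$. By (3.3),
$$|g(x)-g(x')|\le\frac{|x-x'|^2}{2\varepsilon}\qquad(x,x'\in\Sigma).$$
Take $q=\mu p$, with $\mu>0$ so small that $|q|\operatorname{diam}\Sigma<\chi_0$. Then (b) holds. Let $x_0$ maximize $q\cdot x-g(x)$ on $\Sigma$. Then (a) holds with $A=1/(2\varepsilon)$, so Lemma 3.1 gives ($\eta$). Since $\chi(z)=\chi_0+p\cdot z$, we have $g(x_0-z)=g(x_0)-\chi_0$. Hence $q\cdot x-g(x)$ is strictly larger at $x_0-z\in\Sigma$ than at $x_0$, a contradiction.

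**Case 4. $\chi_0=0<c_0$.** Take $q=-\mu p$ with $|q|\operatorname{diam}\Sigma<c_0$, and maximize $q\cdot x+g(x)$ on $\Sigma$. The jump given by ($\xi$) raises $g$ by $c_0$, and we conclude in the same way. ∎

### 3.3 Uniqueness for General Impulses

In this subsection only, we take $\sigma=0$ and state-dependent obstacles as in [12]. Write $i=1$ for player-$\xi$ and $i=-1$ for player-$\eta$. Player $i$ has a compact convex set of actions $Z_i$, a landing map $\Gamma_i(t,x,z)$ and a cost $c_i(t,x,z)>0$. These maps are continuous, together with their first derivatives in $(x,z)$. In (HJBI) we put
$$\mathcal Cv=v-\max_{z\in Z_1}\{v(t,\Gamma_1)-c_1\},\qquad\mathcal Xv=v-\min_{z\in Z_{-1}}\{v(t,\Gamma_{-1})+c_{-1}\}.$$
The covector is no longer constant along a sequence of jumps. It obeys an adjoint equation.

**Definition 3.2 (Extremal Jump and Trap).** Fix $t$ and put $\Pi=p'\cdot\Gamma_i-i\,c_i$. An action $z\in Z_i$ is an *extremal jump* from $(x,p)$ to $(x',p')$ if
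$$x'=\Gamma_i(t,x,z),\qquad p=D_x\Pi,\qquad i\,D_z\Pi\cdot(\hat z-z)\le0\quad\forall\hat z\in Z_i.$$
It is *tight* for a function $U$ if $U(x')-U(x)=i\,c_i(t,x,z)$.

A *trap* consists of a time $t$, a Lipschitz function $U$ and a nonempty compact set $P\subset\mathbb R^{2n}$ with the following property. For each $(x,p)\in P$, the covector $p$ is a convex combination of covectors $p_l$ such that a tight extremal jump leads from $(x,p_l)$ into $P$.

The convex combinations play a role similar to that of the dissipation in the nonconvex Aubry-Mather theory of Cagnetti, Gomes and Tran [5].

**Theorem 3.2.** *Assume* H$_{b,f}$ *with $\sigma=0$, and suppose that there is no trap. If a sub-solution $u$ and a super-solution $v$ are uniformly Lipschitz in $x$ and satisfy (3.1), then $u\le v$.*

*Proof.* Otherwise, for small $\gamma>0$ and $\tilde u=u-\gamma/t$, the function $\tilde u-v$ has a positive maximum $m$, attained at some time $\bar t\in(0,T)$. Let $\Sigma$ be the compact set of maximum points at that time. Let $U=u(\bar t,\cdot)$, and let $R$ be a common Lipschitz constant. For $x\in\Sigma$ put
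$$\Lambda_x(w)=\limsup_{(t,y,r)\to(\bar t,x,0^+)}\frac{\tilde u(t,y+rw)-v(t,y)-m}{r}.$$
This function is $R$-Lipschitz in $w$, and $\Lambda_x(0)=0$.

**Step 1.** We show that for each $x\in\Sigma$ and each $w$, there is a tight action $z\in Z_i$ leading to some $x'\in\Sigma$, such that
$$\Lambda_x(w)\le\Lambda_{x'}\bigl(D_x\Gamma_i\,w-i\,D_z\Gamma_i\,\zeta\bigr)-i\,D_xc_i\cdot w+D_zc_i\cdot\zeta\tag{3.5}$$
for all $\zeta=\mu(\hat z-z)$ with $\mu\ge0$ and $\hat z\in Z_i$.

Take $(t_j',y_j',r_j)$ realizing the upper limit, and let $(t_j,y_j)$ maximize
$$\tilde u(t,y+r_jw)-v(t,y)-|t-t_j'|^2-|y-y_j'|^2.$$
The penalty tends to $0$, so $(t_j,y_j,r_j)$ also realizes the upper limit. Put $x_j=y_j+r_jw$.

If $\mathcal Cu(t_j,x_j)>0$ and $\mathcal Xv(t_j,y_j)<0$, then $\mathcal Lu\le0\le\mathcal Lv$ in the viscosity sense near these points. The usual first-order doubling argument, with gradients bounded by $R$, then gives
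$$\gamma/T^2\le C\bigl(r_j|w|+|t_j-t_j'|+|y_j-y_j'|\bigr),$$
which is false for large $j$. By density of test points and continuity, $\mathcal Xu\le0$ holds everywhere, and $\mathcal Cv\ge0$ holds wherever $\mathcal Xv<0$. So along a subsequence, either
$$\mathcal Cu(t_j,x_j)\le0\le\mathcal Cv(t_j,y_j)\qquad\text{or}\qquad\mathcal Xu(t_j,x_j)\le0\le\mathcal Xv(t_j,y_j).$$

In the first case, let $z_j$ be optimal for $u$, with $z_j\to z$ along a further subsequence. Use $z_j'=z_j+r_j\mu(\hat z-z_j)$ for $v$. Omitting the time $t_j$,
$$u(x_j)-v(y_j)\le u(\Gamma_1(x_j,z_j))-v(\Gamma_1(y_j,z_j'))-c_1(x_j,z_j)+c_1(y_j,z_j').$$
In the limit, $x'=\Gamma_1(\bar t,x,z)$ lies in $\Sigma$ and $z$ is tight. Expanding to first order in $r_j$ gives (3.5). In the second case, take $z_j$ optimal for $v$ and use $z_j'$ for $u$.

**Step 2.** For $x\in\Sigma$ let $P_0(x)=\bar B_R$. Let $Q_j(x)$ be the convex hull of the covectors $p$ for which a tight extremal jump leads from $(x,p)$ to some $(x',p')$ with $x'\in\Sigma$ and $p'\in P_j(x')$. Put $P_{j+1}(x)=Q_j(x)\cap\bar B_R$. The graphs of the $P_j$ decrease, and they are compact by Carathéodory's theorem. We claim that
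$$\Lambda_x(w)\le\max_{p\in P_j(x)}p\cdot w,\qquad\text{with }\max\emptyset=-\infty.$$

This is clear for $j=0$. If it holds for $j$, then (3.5) and the minimax theorem give
$$\Lambda_x(w)\le\max_{p'\in P_j(x')}\ \inf_\zeta\ \{D_x\Pi\cdot w-i\,D_z\Pi\cdot\zeta\}\le\max_{p\in Q_j(x)}p\cdot w,$$
because the infimum is $-\infty$ unless the jump is extremal. Since $\Lambda_x$ is $R$-Lipschitz, a second use of the minimax theorem gives
$$\Lambda_x(w)\le\inf_{w'}\max_{p\in Q_j(x)}\{p\cdot w'+R|w-w'|\}=\max_{p\in P_{j+1}(x)}p\cdot w.$$

The claim follows, so no $P_j(x)$ is empty. The intersection $P$ of the graphs is nonempty and compact. Passing to the limit in convex combinations of $n+1$ terms shows that $(\bar t,U,P)$ is a trap. ∎

**Remark 3.1.** A trap carries an infinite bounded sequence of tight jumps, and hence nearly closed loops of nearly zero cost. The no-free-loop condition therefore excludes traps. So does the existence of a continuous function $F(x,p)$, convex in $p$, that increases strictly along every extremal jump, as one sees at a maximum point of $F$ on $P$. This second condition allows free loops.

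## 4 Discrete Approximation of the HJBI Equation

We return to the standing assumptions. Costs $c',\chi'$ are *$\delta$-close* to $c,\chi$ if they satisfy H$_{c,\chi}$ and
$$(1-\delta)c\le c'\le(1+\delta)c+\delta,\qquad(1-\delta)\chi\le\chi'\le(1+\delta)\chi+\delta.$$
In particular, a small fixed cost may be added to a cost of singular type. The proof below follows the monotone scheme method of Barles and Souganidis [2].

**Theorem 4.1 (Convergence).** *Let the standing assumptions hold. Take partitions with mesh tending to $0$, numbers $\delta_j\to0$, and costs $c_j,\chi_j$ that are $\delta_j$-close to $c,\chi$. Let $v^j$ be computed by either recursion* (HJBI$_h$) *with these costs and terminal value $(1-\delta_j)G$, and interpolate it linearly in time.*

*Then a subsequence of $(v^j)$ converges uniformly to a VS of* (HJBI) *that is Lipschitz in $x$ and vanishes at infinity. Under* H$_{NR}$ *there is only one VS $V$ vanishing at infinity, and the whole sequence converges uniformly to $V$.*

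*Proof.* We drop the superscript $j$ and assume $\delta_j\le1/2$.

**Step 1. Equicontinuity.** By Lemmas 2.2 and 2.3, the $v_i$ are uniformly bounded, uniformly Lipschitz, and dominated by both $c_j$ and $\chi_j$. For $i<m$, let $\hat v$ be a mollification of $v_m$ at scale $r=\sqrt{t_m-t_i}$. It is dominated by both costs, so it is fixed by $\mathsf M$ and $\mathsf N$. A step of length $h_l$ therefore moves it by at most $Ch_l/r$. By non-expansiveness,
$$\|v_i-v_m\|_\infty\le Cr+C(t_m-t_i)/r\le C'\sqrt{t_m-t_i}.$$

**Step 2. Decay.** Fix a smooth compactly supported $\omega:\mathbb R^n\to[0,1]$ equal to $1$ on the unit ball. Given $\varepsilon>0$, put
$$B(t,x)=(1+T-t)\bigl(\varepsilon+(\|f\|_\infty+\|G\|_\infty)\,\omega(x/R)\bigr).$$
For large $R$, the functions $\pm B(t,\cdot)$ are dominated by $c/2$ and $\chi/2$, because the costs are coercive. By H$_\infty$, for large $R$ we also have $|G|\le B(T,\cdot)$, $\mathcal LB\ge\varepsilon/4$ and $\mathcal L(-B)\le-\varepsilon/4$. Lemma 2.3 and induction give $|v_i|\le B(t_i,\cdot)$ when the mesh is small.

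Hence a subsequence converges uniformly to a function $v$ that vanishes at infinity, equals $G$ at $T$, and is dominated by $c$ and $\chi$.

**Step 3. Viscosity property.** Domination gives $\mathcal Cv\ge0\ge\mathcal Xv$ at every test point. For the sub-solution property, let $v-\phi$ have a maximum at $(\bar t,\bar x)$, where $\mathcal Cv>0$. We may assume that $\phi\in C_b^\infty$, that the maximum is $0$, and that $\sup(v-\phi)<0$ outside every neighborhood of $(\bar t,\bar x)$. We must show that $\mathcal L\phi(\bar t,\bar x)\le0$.

The maximum $m_j$ of $v_i(x)-\phi(t_i,x)$ tends to $0$, and is attained at points $(t_i,x_j)\to(\bar t,\bar x)$. Both recursions satisfy
$$\mathsf NS_iv_{i+1}\le v_i\le\mathsf MS_iv_{i+1}.\tag{4.1}$$
So there are bounded vectors $z_j$ with
$$v_i(x_j)\le S_iv_{i+1}(x_j+z_j)-c_j(z_j).\tag{4.2}$$
By uniform convergence, $v(\bar t,\bar x)\le v(\bar t,\bar x+z_j)-c(z_j)+o(1)$. We claim that, for large $j$,
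$$\phi(t_i,x_j+z_j)-c_j(z_j)\le\phi(t_i,x_j).\tag{4.3}$$

If $c$ is of impulse type, then $\mathcal Cv>0$ forces $z_j=0$. If $c$ is of singular type, then $|D\phi(\bar t,\bar x)|_K<1$. For $z\ne0$ with $c(z)<\infty$ and small $s>0$, domination gives
$$v(\bar t,\bar x+z)-v(\bar t,\bar x)\le s\,D\phi\cdot z+o(s)+(1-s)c(z)<c(z).$$
Hence $z_j\to0$. For large $j$ we have $|D\phi|_K\le1-\delta_j$ on a fixed neighborhood of $(\bar t,\bar x)$, and (4.3) follows.

Insert $v_{i+1}\le\phi(t_{i+1},\cdot)+m_j$ in (4.2), and use (4.3) and Lemma 2.3. This gives
$$\mathcal L\phi(t_i,x_j+z_j)\le\lambda|m_j|+o(1),$$
and therefore $\mathcal L\phi(\bar t,\bar x)\le0$. The super-solution property follows in the same way from the left inequality in (4.1). The last assertion follows from Theorem 3.1. ∎

## 5 Verification Theorem

A *grid strategy* acts only at the dates of a partition, in the manner of the step-by-step strategies of Krasovskii and Subbotin [16]. At $t_l$ the player reads $y(t_l^-)$ and makes at most one jump. Player-$\xi$ also selects his continuous control for $[t_l,t_{l+1})$.

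The opponent may intervene at any time, and we have no bound on the number of his interventions. We absorb the resulting error by computing the strategy as if the opponent's costs were slightly lower.

**Proposition 5.1.** *Let the standing assumptions hold, and let $c',\chi'$ be $\delta$-close to $c,\chi$, with $0<\delta\le1/4$. Let $v^\sharp$ solve the first recursion* (HJBI$_h$) *with costs $((1-\delta)c',\chi')$. Let $v^\flat$ solve the second with costs $(c',(1-\delta)\chi')$. Both have terminal value $(1-2\delta)G$.*

*If the mesh $h$ is small enough, then in the game with costs $c',\chi'$ started at $(t_i,x)$ there are grid strategies $\alpha^*,\beta^*$ such that, for all $\psi$ and $\eta$,*
$$J(t_i,x;\psi,\beta^*(\psi))\le v_i^\sharp(x)+2\delta\|G\|_\infty+hT,$$
$$J(t_i,x;\alpha^*(\eta),\eta)\ge v_i^\flat(x)-2\delta\|G\|_\infty-hT.$$

*Proof.* **Step 1. Player-$\eta$.** Put $w_l=\mathsf NS_lv^\sharp_{l+1}$ and $w_I=v_I^\sharp$, so that $w_l\le\mathsf Mw_l=v_l^\sharp$. At the state $x'=y(t_l^-)$, the strategy $\beta^*$ chooses $z_l$ with
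$$S_lv^\sharp_{l+1}(x'-z_l)+\chi'(z_l)\le w_l(x')+hh_l.\tag{5.1}$$
By the Lipschitz bounds, $z_l$ can be taken constant on small cubes. It is then measurable and its cost is bounded.

Let $\xi$ be the opponent's control, after any deletions by the priority rule. On $[t_l,t_{l+1})$, put $\Xi(s)=\xi(s)-\xi(t_l^-)$, and let $\Delta$ be the undiscounted cost he pays in this period. By subadditivity, $c'(\Xi(s))\le\Delta$. In particular $\min\{|\Xi(s)|,1\}\le C\Delta$.

Let $Y$ start at $x_l=y(t_l^-)-z_l$, with the same $\theta$ and no interventions, and put $D=y-\Xi-Y$. The values of $b,\sigma,f$ along $y$ and along $Y$ differ by at most $C(|D|+\Delta)$. The Burkholder-Davis-Gundy inequality gives
$$\mathbb E\sup|D|\le C\sqrt h\,\bigl(\mathbb E\sup|D|+\mathbb E\Delta\bigr).$$
So $\mathbb E\sup|D|\le C\sqrt h\,\mathbb E\Delta$ for small $h$. Moreover, at time $t_{l+1}^-$,
$$w_{l+1}(Y+\Xi)\le v^\sharp_{l+1}(Y)+(1-\delta)\Delta.$$

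Let $J_l$ be the gain over $[t_l,t_{l+1})$, discounted to $t_l$. The last two estimates yield
$$\mathbb E\bigl[J_l+e^{-\lambda h_l}w_{l+1}(y(t_{l+1}^-))\bigr]\le\mathbb E\bigl[\chi'(z_l)+R_l(x_l,\theta;v^\sharp_{l+1})\bigr]-\bigl(\delta e^{-\lambda h}-C\sqrt h\bigr)\mathbb E\Delta.\tag{5.2}$$
For small $h$ the last term can be dropped. By Lemma 2.3 iv and (5.1), what remains on the right is at most $\mathbb E\,w_l(y(t_l^-))+hh_l$. Discounting and summing over $l$ gives the first inequality.

**Step 2. Player-$\xi$.** Put $w_l=\mathsf MS_lv^\flat_{l+1}$ and $w_I=v_I^\flat$. On each small cube, choose a jump $z_l$ and a control $\theta_l$ adapted to the increments after $t_l$, such that
$$\mathbb E\,R_l(x'+z_l,\theta_l;v^\flat_{l+1})-c'(z_l)\ge w_l(x')-hh_l.$$
If simultaneous jumps add up, Step 1 applies with the inequalities reversed, and $\Delta$ is now the cost paid by player-$\eta$.

Under the priority rule, the jump $z_l$ is deleted if $\eta$ jumps at $t_l$. Player-$\xi$ then keeps $\theta_l$. By Lemma 2.3 ii and the identity $\mathsf Mv^\flat_{l+1}=v^\flat_{l+1}$, both $w_l$ and $\mathbb E\,R_l(\cdot,\theta_l;v^\flat_{l+1})$ are within $C\sqrt h$ of $v^\flat_{l+1}$. So a deletion loses at most $C\sqrt h$. The deletion event belongs to $\mathcal F_{t_l}$ and has probability at most $\mathbb E\Delta/\inf_{z\ne0}\chi'$. This only enlarges the constant $C$ in the analogue of (5.2). ∎

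**Theorem 5.1 (Verification Theorem).** *Let the standing assumptions and* H$_{NR}$ *hold, and let $V$ be the solution given by Theorem 4.1.*

i. *The DG has a value, and $V^-=V^+=V$.*

ii. *For every $(t,x)$ and $\varepsilon>0$ there is an $\varepsilon$-NE in grid strategies: neither player gains more than $\varepsilon$ by deviating to any non-anticipative strategy.*

iii. *If $c_j,\chi_j$ are $\delta_j$-close to $c,\chi$ and $\delta_j\to0$, then the corresponding values $V_j^\pm$ converge uniformly to $V$.*

*Proof.* We first use the fixed point property of strategies with delay [4]. Given any strategy $\alpha$, iterate $\eta\mapsto\beta^*(\alpha(\eta))$. Two controls that agree on $[t,t_l)$ have images that agree on $[t,t_{l+1})$. After finitely many iterations we therefore reach the unique $\eta$ with $\eta=\beta^*(\alpha(\eta))$. Hence
$$V^+\le\sup_\psi J(t,x;\psi,\beta^*(\psi)).$$
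The same bound holds for $V^-$ by definition. Symmetrically, both values are at least $\inf_\eta J(t,x;\alpha^*(\eta),\eta)$.

For iii, we may assume $\delta_j>0$. Take any sequence of initial points. For the $j$-th game, apply Proposition 5.1 on a sufficiently fine partition that contains its initial time, with mesh tending to $0$. The costs defining $v^\sharp$ and $v^\flat$ are $2\delta_j$-close to $c,\chi$, so both functions converge uniformly to $V$ by Theorem 4.1. This proves iii.

Taking $c_j=c$ and $\chi_j=\chi$ gives i. It also gives grid strategies that guarantee $V(t,x)$ to each player up to $\varepsilon/2$, which is ii. ∎

**Corollary 5.1 (Vanishing Fixed Costs).** *Let $k,\ell$ be non-tangent, and let the standing assumptions hold for the costs $(k,\ell)$. Then the game with affine costs has a value for all $c_0,\chi_0\ge0$. As $(c_0,\chi_0)\to(0,0)$ in any manner, this value converges uniformly to the value of the singular control game.* ∎

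## 6 Sharpness and Application to Portfolio Optimization

### 6.1 Games without a Value

**Lemma 6.1.** *Let the costs be affine with $c_0=\chi_0$, and let $b=\sigma=G=0$. Let $p\in K\cap L$ and $e,e'\in\mathbb R^n$ satisfy $k(e)=p\cdot e=1$ and $\ell(e')=p\cdot e'=1$. Then there is a bounded Lipschitz function $f(x)$ for which $V^-(0,0)\le0<V^+(0,0)$. It can be taken with compact support if, for some $r>0$,*
$$\ell(z)\ge(p\cdot z)^++r\,|z-(p\cdot z)^+e|\qquad\text{for all }z.\tag{6.1}$$

*Proof.* Inequality (6.1) always holds with $r=0$. Put
$$f(x)=A\min\{(p\cdot x)^+,1\}\,\omega(x/R),$$
with $\omega$ as in Section 4. If $r=0$, omit the factor $\omega(x/R)$, which amounts to taking $R=\infty$. First let simultaneous jumps add up.

Player-$\eta$ answers $\xi$ by $d\eta=(p\cdot d\xi)^+e'$. Then $dC^\eta\le dC^\xi$ and $p\cdot y\le0$, so $f(y)=0$. Hence $V^-(0,0)\le0$.

Player-$\xi$ jumps by $e$ at time $0$, and in addition answers $\eta$ by $d\xi=(p\cdot d\eta)^+e$. Then $y=e-\zeta$, where $d\zeta=d\eta-(p\cdot d\eta)^+e$, and so $p\cdot y\ge1$. Apart from the initial cost $c_0+1$, inequality (6.1) gives $dC^\eta-dC^\xi\ge r|d\zeta|$. For $R\ge|e|$ it follows that
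$$J\ge A\int_0^Te^{-\lambda s}ds-c_0-1+\Bigl(re^{-\lambda T}-\frac{AT\operatorname{Lip}\omega}{R}\Bigr)\mathbb E\int_{[0,T]}|d\zeta|.$$
Choose $A$ large, and then $R$ so that the last coefficient is nonnegative. This gives $V^+(0,0)>0$.

Under the priority rule, the answers are delayed. The responding player keeps a total of the shifts he has yet to make, including any deleted ones. He makes this total shift at time $\varepsilon2^{-j}$ after the opponent's $j$-th executed jump, if that is before $T$. Merging and delaying jumps does not increase his discounted cost. The state differs from the one above on a set of times of measure at most $\varepsilon$. So both bounds hold up to $\varepsilon A$. ∎

**Theorem 6.1 (Sharpness).**

i. *Let $(c_0+k,\chi_0+\ell)$ be resonant. For small $r>0$ there is a cost $\ell_r$ of singular type, with $\ell\le\ell_r\le(1+Cr)\ell$, such that the game with costs $(c_0+k,\chi_0+\ell_r)$ has no value for some deterministic data satisfying the standing assumptions.*

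ii. *Give the finite affine costs the topology of convergence of $c_0,\chi_0$ and uniform convergence of $k,\ell$ on the unit sphere. Then the non-resonant pairs form the interior of the set of pairs for which the DG has a value for all data satisfying the standing assumptions.*

iii. *Assumption* H$_\infty$ *cannot be omitted from Theorem 5.1. Without it, the value fails for some data whenever $c_0=\chi_0$ and $\partial K\cap\partial L\ne\emptyset$.*

*Proof.* For i, tangency provides $p$ and $e=e'$ as in Lemma 6.1. Put
$$\ell_r(z)=\max\bigl\{\ell(z),\ p\cdot z+r|z-(p\cdot z)e|\bigr\}.$$
Then $\ell_r(e)=1$. Since $\ell(z)\ge p\cdot z$ and $\ell(z)\ge\kappa'|z|$, the stated bounds hold, and $\ell_r$ satisfies (6.1) for $r\le\kappa'$.

For ii, the resonant pairs form a closed set, by compactness of the unit sphere and local boundedness of $K$. Now apply i and Theorem 5.1.

For iii, take $p\in\partial K\cap\partial L$, and let $e,e'$ be normalized outer normals to $K,L$ at $p$. Then apply the first assertion of Lemma 6.1. ∎

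### 6.2 A Portfolio Game with Transaction Costs

Let $y\in\mathbb R^n$ be an investor's positions in $n$ assets. As in [12], the market is player-$\xi$ and the investor is player-$\eta$. The market chooses the drift and volatility scenario $\theta$, and sends orders that the investor must fill against a commission $c$. The investor rebalances at cost $\chi$. The functions $f$ and $G$ are risk penalties that level off for large positions, normalized to vanish at infinity.

The costs have the fixed plus proportional form used in portfolio theory [15]:
$$c(z)=c_0+\sum_i(k_i^+z_i^++k_i^-z_i^-),\qquad\chi(z)=\chi_0+\sum_i(\ell_i^+z_i^++\ell_i^-z_i^-)\qquad(z\ne0),$$
with $c_0,\chi_0\ge0$ and all rates in $(0,\infty)$.

**Corollary 6.1.** *For these costs the following are equivalent:*

i. *the DG has a value for all data satisfying the standing assumptions;*

ii. *for all such data,* (HJBI) *has a unique VS vanishing at infinity;*

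iii. *either $c_0\ne\chi_0$, or $k_i^+\ne\ell_i^+$ and $k_i^-\ne\ell_i^-$ for every $i$.*

*Proof.* The sets $K$ and $L$ are boxes. Suppose that $p\in K\cap L$ and $p\cdot z=k(z)=\ell(z)$. Then $z_i>0$ forces $p_i=k_i^+=\ell_i^+$, and $z_i<0$ forces $-p_i=k_i^-=\ell_i^-$. So iii implies non-resonance, and hence ii.

The proof of Theorem 5.1 uses H$_{NR}$ only through the uniqueness in ii. So ii implies i.

Suppose that iii fails, say $c_0=\chi_0$ and $k_1^+=\ell_1^+$. Take $p=(\ell_1^+,0,\dots,0)$ and $e=e'=(1/\ell_1^+,0,\dots,0)$. Then (6.1) holds with $r=\min_i\ell_i^\pm$, and i fails by Lemma 6.1. ∎

**Remark 6.1.** For $n=1$ and $c=\chi=1+|z|$, both the value and uniqueness fail for a compactly supported Lipschitz $f$. So [12, Theorem 3.2] needs an additional hypothesis. For $c=1+2|z|$ and $\chi=2+|z|$ the game always has a value under the standing assumptions, although it has free loops.

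## 7 Conclusion

For state-independent costs and gains vanishing at infinity, a free sequence of jumps matters only when all its jumps share one marginal cost. For fixed plus proportional costs this gives an explicit sharp criterion for the existence of the value, valid for impulse controls, singular controls, and one against the other.

Two questions are left open:

1. Which individual tangent pairs $k,\ell$, outside the bid-ask class, still give a value for all data when $c_0=\chi_0$?
2. For state-dependent impulses, what must be added to the absence of traps to obtain a Lipschitz solution and the existence of the value?
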